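# On the Optimal Rate of Recovering Hidden Markov Models Using Testing Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a Testing Bayesian Network (TBN) can recover from missing states or edges as the number $N$ of intervals at its testing nodes grows. The true model is a hidden Markov model (HMM) with $k$ hidden states, binary sensors and a binary query at its end. Error is measured by conditional KL-divergence. For TBNs with binary hidden nodes, we show that the optimal worst-case error decays as $N^{-(4+o(1))(\log_2 k)/k}$, where $o(1)$ vanishes as $k$ grows. The lower bound holds for arbitrary real parameters once the chain length exceeds a constant times $\log N$. The matching construction uses time-varying, high-precision parameters. It handles lengths up to a quasi-polynomial in $N$, and all lengths if the HMM is positive and time-invariant. When a first-order structure replaces a binary HMM of order $r$, the optimal exponent is $(4+o(1))\,r/2^r$. For TBNs with a fixed number $m\ge3$ of hidden states, we determine the exponent within a factor of $2+o(1)$.

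## 1. Introduction

A Bayesian network that lacks some states or edges may be unable to represent the query one wants to learn, whatever its Conditional Probability Tables (CPTs). Testing Bayesian Networks offer a remedy (Choi & Darwiche, 2018; Choi et al., 2019). A testing node divides $[0,1]$ into $N$ intervals and selects its distributions according to where the posterior of its parent falls. This enlarges the class of representable queries without changing the structure.

Shen et al. (2019) observed that testing can compensate for an incomplete HMM, and Huang & Darwiche (2021) explained why. They proved that evidence-dependent CPTs preserve a polytree query when the abstracted nodes are unobserved ancestors of the query node. They noted that emulating these CPTs may take one interval per evidence instantiation, and may fail when two instantiations give the same posterior. Yet in their experiments the error fell steadily with $N$. This leaves open how much error can be removed with $N$ intervals, by their policy or by any other.

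The closest quantitative results that we know concern predictors with finitely many memory states. Marzen & Crutchfield (2017) bound their error in terms of the fractal dimension of the distribution of posteriors. Feng & Meng (2026) show that $O(\delta^{-(k-1)})$ memory states keep all predicted log-probabilities within $\delta$ for a $k$-state HMM with positive transitions. They also give lower bounds by quantization. Such lower bounds do not apply to TBNs, because a TBN passes a real-valued posterior along the chain and this number can encode all past evidence.

We answer the question for HMMs with binary sensors and a binary query. For TBNs with binary hidden nodes, the optimal worst-case error is $N^{-(4+o(1))(\log_2 k)/k}$, for lengths from logarithmic to quasi-polynomial in $N$. Predictors with $N$ memory states cannot beat $N^{-2/(k-1)}$, so the best TBNs improve on their exponent. The TBN exponent nevertheless tends to zero almost as fast as $1/k$.

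The result rests on two observations. First, a TBN can store unlimited information, but each test retrieves only $\log_2N$ bits of it. The last $\log_2k$ sensors can ask for any one of about $k$ numbers, and few tests remain by then. Second, a TBN can use these remaining tests at almost full capacity if its posterior serves as a queue of messages.

Section 2 fixes the setting, and Section 3 gives lower bounds for missing states and missing edges. Section 4 shows how to program testing nodes, and Section 5 derives the matching upper bound. Section 6 lists what remains open. All proofs appear in the supplementary material after the references.

## 2. Testing Bayesian Networks over Chains

We write $\log$ for the base-two logarithm. The structure $G_n$ consists of a chain $H_1\to\cdots\to H_n\to Q$ and edges $H_t\to E_t$. The *sensors* $E_t$ and the query $Q$ take values $\pm1$. The evidence is $\mathbf e=(e_1,\dots,e_n)$, and we call $n$ the *length*. *Slice* $t$ consists of the two children of $H_t$, where $H_{n+1}=Q$.

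A *$k$-state HMM* is a Bayesian network over $G_n$ in which $H_1,\dots,H_n$ have $k$ states. Its CPTs may depend on $t$. In a *binary HMM of order $r$*, each $H_t$ is binary and has up to $r$ immediate predecessors as parents. Grouping $r$ consecutive hidden nodes turns it into a $2^r$-state HMM with the same query. A model of either kind is *positive and time-invariant* if it uses fixed CPTs, with no zero entries, for all times and lengths.

We follow the TBN semantics of Huang & Darwiche (2021). CPTs are selected in the order $H_1,E_1,\dots,H_n,E_n,Q$, which is the only topological $Q$-ordering of $G_n$ in their sense.

**Definition 1.** *An '$(m,N)$-TBN' over $G_n$ has $m$ states at each of $H_1,\dots,H_n$ and a prior $p_1$ on $H_1$. For each other node and each state $u$ of its parent, it has a partition of $[0,1]$ into at most $N$ intervals and one distribution per interval. It computes*

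$$\bar p_t(u)\propto p_t(u)\,\theta(e_t|u),\qquad p_{t+1}(w)=\sum_u\bar p_t(u)\,\theta(w|u).$$

*The distribution $\theta(E_t|u)$ is selected by the interval containing $p_t(u)$, and $\theta(H_{t+1}|u)$ by the interval containing $\bar p_t(u)$. The answer is $Pr'(Q|\mathbf e)=p_{n+1}$. The TBN has 'regular sensors' if the partitions at its sensors have one interval.*

The *error* of a TBN on a true model $Pr$ is

$$\sum_{\mathbf e,q}Pr(\mathbf e,q)\ln\frac{Pr(q|\mathbf e)}{Pr'(q|\mathbf e)}.$$

It is infinite if the answer is undefined on some evidence of positive probability. The states of the TBN need not have any interpretation in the true model. Our lower bounds therefore cover every state-space abstraction and every handcrafted or learned choice of parameters.

## 3. Limits on Recovering from Missing States and Edges

We split the evidence into a prefix $\mathbf x$ and a suffix $\mathbf y$ of length $j$. After reading the prefix, a predictor must be ready for every suffix.

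**Definition 2.** *The 'answer vector' $f(\mathbf x)\in[0,1]^{2^j}$ has coordinates $f_{\mathbf y}(\mathbf x)=Pr(Q=+1|\mathbf x,\mathbf y)$. The answer vector $f'(\mathbf x)$ of a TBN is defined in the same way from $Pr'$.*

The answer vectors of a TBN form a thin set. All cubes below are axis-parallel.

**Lemma 1.** *Consider an $(m,N)$-TBN whose answers are all defined. Let $g=2(m-1)$, or $g=m-1$ if its sensors are regular. For $0<\delta\le1$, its answer vectors can be covered by $CN^{gj}\delta^{-(m-1)}$ cubes of side $\delta$, where $C$ depends only on $j$ and $m$.*

Cutting a computation shortly before its end is a classical technique for real-time machines (Hartmanis & Stearns, 1965). Counting regions layer by layer is standard for neural networks (Bartlett et al., 1998). We combine these with the usual small-ball argument from quantization (Graf & Luschgy, 2000), which needs the following property.

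**Definition 3.** *A true model in which all evidence has positive probability is '$(j,s,\kappa)$-spread down to $\delta_0$' if:*

1. *$Pr(\mathbf y|\mathbf x)\ge1/\kappa$ for all $\mathbf x,\mathbf y$; and*
2. *there is a set $\mathcal X$ of prefixes with $Pr(\mathcal X)\ge1/\kappa$ such that $Pr(\mathbf x\in\mathcal X,\ f(\mathbf x)\in W)\le\kappa\delta^s$ for every cube $W$ of side $\delta\ge\delta_0$.*

**Lemma 2.** *Let $s>m-1$ and let $g$ be as in Lemma 1. There is $c=c(j,s,\kappa,m)>0$ with the following property. If the true model is $(j,s,\kappa)$-spread down to $\delta=cN^{-gj/(s-m+1)}$, then every $(m,N)$-TBN has error at least $\delta^2/\kappa^2$.*

We therefore want $s$ large and $j$ small. A posterior over $k$ states has $k-1$ degrees of freedom, and $\lceil\log(k-1)\rceil$ sensors can expose all of them.

**Theorem 1.** *Let $k>m\ge2$ and $j=\lceil\log(k-1)\rceil$. There are $c,C>0$ and, for each $n\ge C$, a $k$-state HMM of length $n$ such that the following hold whenever $2\le N\le2^{n/C}$.*

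1. *Every $(m,N)$-TBN has error at least $cN^{-4(m-1)j/(k-m)}$.*
2. *Every $(m,N)$-TBN with regular sensors has error at least $cN^{-2(m-1)j/(k-m)}$.*
3. *Every deterministic predictor that reads the evidence in order and keeps one of $N$ memory states has error at least $cN^{-2/(k-1)}$.*

For example, let $k=3$ and $m=2$, so that $j=1$. The true answer vectors fill a region of the plane, while those of a TBN lie on $O(N^2)$ arcs. A constant fraction of the true vectors are then at distance $\Omega(N^{-2})$ from all arcs, and the error is $\Omega(N^{-4})$.

These models meet the conditions of Theorem 3 of Huang & Darwiche (2021), so unrestricted evidence-dependent CPTs recover them exactly. A TBN needs $2^{\Omega(n)}$ intervals to do so, even when each hidden node lacks only one state.

Missing edges are a more restricted error, since the $2^r$ states of a high-order HMM can only shift. They turn out to be asymptotically as costly.

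**Theorem 2.** *Let $r\ge2$, and suppose some primitive polynomial of degree $r$ over $\mathbb F_2$ has $\tau+1$ nonzero terms. Put $D=2^r-2^{r-\tau}$. For every $\gamma>0$ there are $c,C>0$ and a positive, time-invariant binary HMM of order $r$ on which every $(2,N)$-TBN has error at least*

$$cN^{-4r/(D-1)-\gamma}\qquad\text{whenever }2\le N\le2^{n/C}.$$

*For all large $r$ one can take $\tau\ge r/4$.*

The polynomials $X^2+X+1$ and $X^3+X+1$ give exponents $4+\gamma$ and $12/5+\gamma$ for orders two and three. These are the orders used in the experiments of Huang & Darwiche (2021). The hard model is a shift register with noisy parity feedback. Noisy parities have been used before to make HMMs hard to learn (Mossel & Roch, 2005), but here the true model is known.

## 4. Testing Nodes as Gates

Lemma 1 allows each test to retrieve $\log N$ fresh bits. We now show how to achieve this, using an intermediate model of computation.

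**Definition 4.** *A 'program' of width $g$ and capacity $B$ has gates $(t,u)$ for $1\le t\le n$ and $1\le u\le g$. Gate $(t,u)$ sends a nonnegative integer to each gate of each later slice. These messages are arbitrary functions of $e_t$ and of the gate's 'inbox', which is a fixed nonnegative integer plus the sum of the messages sent to it. For every evidence, all inboxes must be less than $B$ and the gates of slice $n$ must have equal inboxes. The answer is a distribution on $Q$ determined by this last inbox and $e_n$.*

An inbox can hold several bounded integer fields in mixed radix, and messages then add field by field. The capacity needed is the product of the field ranges.

**Theorem 3.** *The answers of a program of width $g$ and capacity $B\ge2$ are computed exactly by a $(g+1,2B)$-TBN with regular sensors. If $g=2$, they are also computed exactly by a $(2,2B)$-TBN.*

The TBN keeps its posterior near uniform and stores pending inboxes as digits of the deviation. For example, with $g=1$ and $B=5$, the number $0.312$ represents inboxes $3$, $1$ and $2$. A test reads the leading digit. If the first gate then sends $2$ to the third, the selected CPT subtracts $0.3$ and adds $0.002$, which leaves $0.014$.

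Storing data in digits is familiar from analog networks (Siegelmann & Sontag, 1995), and it yields improved approximation rates for deep networks (Yarotsky, 2018). Here it must be done with stochastic matrices whose rows are selected separately. Sensors pose a further difficulty, because a posterior cannot move in the same direction under both sensor values.

## 5. Optimal Recovery Using TBNs

We now program a TBN to track the true posterior.

**Theorem 4.** *Let $k,m\ge2$ and $\ell\ge3$ be integers, and put*

$$g=\max\{2,m-1\},\qquad\Lambda=\max\{\lceil k/(g\ell)\rceil,\ 2^{\ell+3}\}.$$

*There is $C=C(k,m,\ell)$ such that, for every $k$-state HMM with $\log n\le(\log N)^2/(2000k)$, some $(m,N)$-TBN has error at most $CN^{-2/\Lambda}$. The same holds with regular sensors and $g=m-1$.*

*For a positive, time-invariant model, either $k$-state or binary of order $r$ with $k=2^r$, these bounds hold at every length, with $C$ depending also on the model.*

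For most of the chain, the program lags behind the evidence. It updates a high-precision posterior once per block of $\Theta(\log N)$ sensors, using table lookups in the manner of Arlazarov et al. (1970). Near the end it rounds the posterior and divides its $k$ coordinates among $g\ell$ gates. Each gate adds its share to the answers for every continuation of the evidence. These answers fit in one inbox even when $\ell$ is almost $\log k$.

We can now state the main result. Let $\varepsilon_{k,m}(N)$ be the supremum, over $k$-state HMMs of length $n\le N$, of the infimum error of an $(m,N)$-TBN. The cutoff $n\le N$ is only a convenient choice within the range where Theorems 1 and 4 both apply.

**Corollary 1.** *Fix $\gamma>0$ and $m\ge2$. The following hold for all sufficiently large $k$ and $r$, as $N\to\infty$.*

1. *(Missing states.) For all large $N$,*
$$N^{-(4+\gamma)(\log k)/k}\ \le\ \varepsilon_{k,2}(N)\ \le\ N^{-(4-\gamma)(\log k)/k}.$$
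2. *(Missing edges.) Every positive, time-invariant binary HMM of order $r$ admits $(2,N)$-TBNs with error $O(N^{-(4-\gamma)r/2^r})$, uniformly in the length. For some such HMM and some $C$, every $(2,N)$-TBN has error $\Omega(N^{-(4+\gamma)r/2^r})$ at all lengths $n\ge C\log N$.*
3. *(More states.) Part 1 holds for $\varepsilon_{k,m}$ with $4$ replaced by $4(m-1)$ on the left and by $2(m-1)$ on the right. If sensors must be regular, it holds with $2(m-1)$ on both sides.*

One factor of two in the constant $4$ comes from the two testing nodes per slice. The other comes from KL-divergence being locally quadratic. Part 3 gives an exchange rate between states and intervals: with regular sensors, doubling $m-1$ has asymptotically the same effect as squaring $N$.

## 6. Conclusion

We determined, asymptotically in the size of the true state space, the best worst-case rate at which binary TBNs recover HMM queries with binary sensors from missing states or edges. No better policy or learning algorithm can improve this rate under the standard selection order. The TBNs that attain it have time-varying parameters of very high precision, and the constants are large, so we make no claim that they can be learned in practice.

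Two questions remain open. One is the factor of two for $m\ge3$ with testing sensors. The other is whether the length restriction in Theorem 4 can be removed for all HMMs.

# Supplementary Material

We write $[\,\cdot\,]$ for the indicator of a condition. Symbols introduced in a proof are local to it.

## A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Any $h$ affine functions on $\mathbb R^d$ have at most $(2h+1)^d$ sign patterns in $\{-,0,+\}^h$. Indeed, the maximum number $F(h,d)$ satisfies $F(h,d)\le F(h-1,d)+2F(h-1,d-1)$, which gives $F(h,d)\le\sum_{i\le d}2^i\binom hi\le(2h+1)^d$.

The vector $f'(\mathbf x)$ depends on $\mathbf x$ only through $p=p_{n-j+1}$, which lies in an affine space of dimension $m-1$. We visit the last $2j$ nodes in order and refine a partition of the prefixes, starting with one class. We maintain that, for every $\mathbf y$, all prefixes in a class select the same CPTs at the nodes visited so far.

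Fix a class and a suffix. The earlier CPTs are then constant, so the posterior of state $u$ tested at the next node is $A_u(p)/A(p)$, for fixed linear forms with $A(p)>0$. The selected interval is determined by the signs of $A_u-zA$, where $z$ ranges over at most $N-1$ boundaries. Over all states and suffixes there are at most $2^jm(N-1)$ such functions. Hence a testing node splits each class into at most $(2^{j+1}mN)^{m-1}$ classes, and a regular node splits none. We end with $O(N^{gj})$ classes.

Within a final class, each $f'_{\mathbf y}$ is again a ratio of linear forms with positive denominator. Compare each coordinate with all multiples of $\delta$ in $[0,1]$. These comparisons are signs of at most $2^{j+1}/\delta$ affine functions, so they split the class into $O(\delta^{-(m-1)})$ parts. The answer vectors of each part lie in a cube of side $\delta$. ∎

**Proof of Lemma 2.** We may assume that all answers are defined. Enlarge each cube of Lemma 1 by $\delta$ on every side. The probability that $\mathbf x\in\mathcal X$ and $f(\mathbf x)$ lies in an enlarged cube is at most

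$$CN^{gj}\delta^{-(m-1)}\cdot\kappa(3\delta)^s=C\kappa3^sc^{s-m+1}.$$

This is at most $1/(2\kappa)$ for small $c$. So with probability at least $1/(2\kappa)$, the prefix has a suffix with $|f_{\mathbf y}(\mathbf x)-f'_{\mathbf y}(\mathbf x)|>\delta$. That suffix has conditional probability at least $1/\kappa$. By Pinsker's inequality, its KL-divergence is at least $2\delta^2$. The product of these three bounds is $\delta^2/\kappa^2$. ∎

## B. Proof of Theorem 1

Let $d=k-1$ and $w=\lfloor(n-j)/d\rfloor$. The nodes $H_1,\dots,H_n$ all equal one uniform variable $H\in\{0,\dots,d\}$, and $Q=+1$ iff $H=0$. Implied constants depend only on $k$.

**The prefix.** Index $dw$ of the first $n-j$ sensors by pairs $(h,i)$ with $1\le h\le d$ and $1\le i\le w$. Set

$$Pr(e_{h,i}|H)=\tfrac12\big(1+e_{h,i}\tanh(2^{-i})[H=h]\big).$$

The other prefix sensors are fair coins. Since $1\pm\tanh a=\exp(\pm a)/\cosh a$, the posterior odds are

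$$\xi_h=\frac{Pr(H=h|\mathbf x)}{Pr(H=0|\mathbf x)}=\frac{\exp(\sigma_h)}{\prod_{i\le w}\cosh(2^{-i})},\qquad\sigma_h=\sum_{i\le w}e_{h,i}2^{-i}.$$

Thus $1/9\le\xi_h\le3$. The $2^w$ sign choices give distinct values of $\sigma_h$, spaced $2^{1-w}$ apart. Each assignment to the $dw$ sensors has probability at most $2^{-dw}\prod_i(1+2^{-i})\le3\cdot2^{-dw}$.

**The suffix.** Choose distinct words $c(1),\dots,c(d)\in\{\pm1\}^j$. For the last $j$ sensors, set $Pr(y_i|H=0)=1/2$ and $Pr(y_i|H=h)=\frac12(1+y_ic_i(h)/2)$ for $h\ge1$. Then $Pr(\mathbf y|\mathbf x)\ge4^{-j}$ and

$$\frac1{f_{\mathbf y}(\mathbf x)}-1=\sum_{h=1}^d\xi_h\prod_{i=1}^j\Big(1+\frac{y_ic_i(h)}2\Big).$$

The coefficients form $d$ distinct columns of the $j$-th Kronecker power of the invertible matrix $\left(\begin{smallmatrix}3/2&1/2\\1/2&3/2\end{smallmatrix}\right)$. So $\xi$ is a fixed affine function of the numbers $1/f_{\mathbf y}$. All $f_{\mathbf y}$ and $\xi_h$ are bounded away from zero, and hence $\sigma$ is an $O(1)$-Lipschitz function of $f$.

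A cube of side $\delta\ge2^{-w}$ therefore confines each $\sigma_h$ to $O(\delta2^w)$ values, so it has probability $O(\delta^d)$. The model is $(j,k-1,O(1))$-spread down to $2^{-w}$, with $\mathcal X$ the set of all prefixes. For large $C$, the condition $N\le2^{n/C}$ lets us apply Lemma 2. This proves parts 1 and 2.

A predictor with $N$ memory states has at most $N$ answer vectors. Repeating the proof of Lemma 2 with $N$ cubes and $\delta=cN^{-1/(k-1)}$ proves part 3. ∎

## C. Proof of Theorem 2

**The model.** Write the primitive polynomial as $X^r+\sum_{i\in T}X^i$, where $|T|=\tau$. Identify $S\subseteq\{0,\dots,r-1\}$ with $\sum_{i\in S}X^i$ modulo this polynomial. Addition is then symmetric difference. By primitivity, multiplication by $X$ cycles through all $d=2^r-1$ nonzero elements.

Hidden nodes take values $\pm1$. Let $Z_t=(H_t,\dots,H_{t+r-1})$ and $\chi_S(z)=\prod_{i\in S}z_i$, with coordinates numbered from zero. Take $Z_1$ uniform and

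$$H_{t+r}=\nu_t\chi_T(Z_t),\qquad Pr(e_t|H_t)=\tfrac12(1+\lambda e_tH_t),$$

where the $\nu_t$ are independent signs of mean $\sigma\in(0,1)$. Fix $1/4<\rho'<\rho<1/2$, close enough to $1/2$ that $2^d(\rho')^{d-1}>1$. Define $\sigma$ by $\sigma^{2^{r-1}}=\rho$, and then take $\lambda>0$ small. We use suffixes of length $j=r$. Implied constants may depend on these choices, but not on $n$.

**Step 1: the posterior dynamics.** Put $a_t(S)=\mathbb E[\chi_S(Z_t)|e_1,\dots,e_{t-1}]$, so that $a_t(0)=1$. We have $\chi_S(Z_{t+1})=\nu_t^{[r-1\in S]}\chi_{XS}(Z_t)$. Bayes' rule gives

$$\bar a_t(S)=\frac{a_t(S)+\lambda e_ta_t(S+1)}{1+\lambda e_ta_t(1)},\qquad a_{t+1}(S)=\sigma^{[r-1\in S]}\,\bar a_t(XS).$$

Let $u=(a(S)/\lambda)_{S\ne0}\in\mathbb R^d$, which starts at zero. As $\lambda\to0$, the update of $u$ converges, in $C^1$ on bounded sets, to

$$u\mapsto A(u+e_tb),\qquad(Au)(S)=\sigma^{[r-1\in S]}u(XS),\quad b(S)=[S=1].$$

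Exactly $2^{r-1}$ elements of the cycle contain $r-1$, so $A^d$ is $\rho$ times the identity. The vectors $Ab,\dots,A^db$ are positive multiples of distinct coordinate vectors. We use them as a basis, with its maximum norm. In this basis, $d$ limiting updates give $u\mapsto\rho u+w$, where the *word* $w\in\{\pm1\}^d$ lists the $d$ observations in reverse.

Let $\Phi_w$ be the actual $d$-step update and let $\Omega=[-2,2]^d$. For small $\lambda$, the difference $\Phi_w(u)-(\rho u+w)$ has norm at most $(1-2\rho)/2$ and Lipschitz constant at most $\rho-\rho'$ on $\Omega$. Consequently:

- each $\Phi_w$ maps $\Omega$ into itself;
- the images for different words are at least $1-2\rho$ apart;
- each $\Phi_w$ multiplies distances by a factor between $\rho'$ and $3/4$.

**Step 2: the posterior is spread out.** We use the standard argument for separated contractions (Hutchinson, 1981). Write $n-r=i_0+dI$ with $0\le i_0<d$. For small $\lambda$, the first $i_0$ updates leave $u$ in $\Omega$, since in the limit its coordinates are in $\{0,\pm1\}$.

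Call $\Phi_{w_1}\circ\cdots\circ\Phi_{w_i}(\Omega)$ a *cylinder* of depth $i$. Distinct cylinders of depth $i$ are at least $(1-2\rho)(\rho')^{i-1}$ apart. For $i\le I$, the vector $u(\mathbf x)$ at the end of the prefix lies in the cylinder named by its last $i$ words. Each sensor value has probability between $(1-\lambda)/2$ and $(1+\lambda)/2$ given the earlier ones. So each such cylinder has probability between $((1-\lambda)/2)^{di}$ and $((1+\lambda)/2)^{di}$.

Consider a set of diameter at most $\delta$, where $(\rho')^I\le\delta<1-2\rho$. Take the largest $i\le I$ with $(1-2\rho)(\rho')^{i-1}>\delta$. The set meets at most one cylinder of depth $i$, and $(\rho')^i=O(\delta)$. Its probability is therefore

$$O(\delta^{s_0}),\qquad s_0=d\,\frac{\log(2/(1+\lambda))}{\log(1/\rho')}.\tag{1}$$

For $\delta\ge1-2\rho$ this bound is trivial.

**Step 3: the suffix exposes $D$ dimensions.** The suffix observes the coordinates of $Z_{n-r+1}$. Expanding its likelihood gives, with $a=a_{n-r+1}$,

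$$2f_{\mathbf y}-1=\sigma\,\frac{\sum_U\lambda^{|U|}\chi_U(\mathbf y)\,a(U+T)}{\sum_U\lambda^{|U|}\chi_U(\mathbf y)\,a(U)}.$$

For small $\lambda$ the denominator is positive near $\Omega$, so $f$ is a smooth rational function of $u$ there. At $u=0$, the derivative of this expression with respect to $a(S)$ is

$$\sigma\,\chi_{S+T}(\mathbf y)\big(\lambda^{|S+T|}-\lambda^{|S|+|T|}\big).$$

As vectors indexed by $\mathbf y$, these derivatives are orthogonal. They are nonzero exactly when $S\cap T\ne\emptyset$, which holds for $D$ sets $S$. So some $D\times D$ minor of the Jacobian is a rational function whose numerator is a nonzero polynomial.

We need this minor to be nonzero at a point that the posterior approaches. Let $\Omega_\infty$ consist of the points that lie in a cylinder of every depth. It meets every cylinder, so it contains $2^{di}$ points with separation at least $(1-2\rho)(\rho')^{i-1}$. Within a bounded region, the $\delta$-neighborhood of the zero set of a nonzero polynomial has volume $O(\delta)$ (Wongkew, 1993). The part of that zero set in $\Omega$ thus contains only $O(\delta^{1-d})$ points with separation $\delta$. Since $2^d(\rho')^{d-1}>1$, the minor is nonzero at some $u^*\in\Omega_\infty$.

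Map $u$ to the $D$ answers that index the rows of the minor, together with the $d-D$ coordinates of $u$ outside its columns. By the inverse function theorem, this map has a Lipschitz inverse when restricted to a bounded neighborhood $V$ of $u^*$. For a cube $W$ of side $\delta\le1$, the set $\{u\in V:f(u)\in W\}$ is therefore covered by $O(\delta^{-(d-D)})$ sets of diameter $O(\delta)$.

Cylinder diameters tend to zero, so $V$ contains a cylinder. Let $\mathcal X$ consist of the prefixes with $u(\mathbf x)$ in that cylinder. For large $n$, its probability is bounded below by a positive constant. Also, $Pr(\mathbf y|\mathbf x)\ge((1-\lambda)/2)^r$. By (1), the model is $(r,s,O(1))$-spread down to $(\rho')^I$, where $s=D-(d-s_0)$.

Taking $\rho'$ near $1/2$ and then $\lambda$ small brings $s$ arbitrarily close to $D$. Lemma 2 with $m=g=2$ now gives the stated bound.

**Choosing $\tau$.** There are $\varphi(2^r-1)/r$ primitive polynomials of degree $r$, where $\varphi$ is Euler's function (Lidl & Niederreiter, 1997). Since $2^r-1$ has at most $r$ prime factors, this number is at least $(2^r-1)/(r(r+1))$. At most $2^{0.82r}$ sets $T$ have size below $r/4$. So $\tau\ge r/4$ is possible for all large $r$. ∎

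## D. Proof of Theorem 3

Fix the program and put $\eta_t=2^{-t}\eta$. All $O(\cdot)$ terms refer to $\eta\to0$ and are uniform over the finitely many slices and evidence instantiations. Distributions attached to inbox values that never occur are arbitrary.

**Regular sensors.** Let $m=g+1$ and $\omega_t=(2B)^{-t}$. Let $v^t_{s,u}$ be the content of inbox $(s,u)$ just before slice $t$ acts, and write $v_{t,u}=v^t_{t,u}$. Define the *registers*

$$x_t(u)=\sum_{s\ge t}\omega_sv^t_{s,u}\qquad(1\le u\le g).$$

All contents lie in $\{0,\dots,B-1\}$, so $x_t(u)\in\omega_t[v_{t,u},\,v_{t,u}+\frac12]\subseteq[0,\frac12)$. We maintain

$$p_t(u)=1/m+\eta_tx_t(u)+O(\eta^2)\qquad(1\le u\le g),\tag{2}$$

and choose the prior so that this holds at $t=1$.

For sensor $E_t$, set $\theta(e|u)=\frac12(1+em\eta_ta_u)$, where $a_u=1$ for $u\le g$ and $a_m=-g$. Since $\sum_ua_u=0$, the normalizing constant is $\frac12+O(\eta^2)$. Hence

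$$\bar p_t(u)=1/m+\eta_t\big(x_t(u)+e_t\big)+O(\eta^2)\qquad(1\le u\le g).\tag{3}$$

The $2B$ closed intervals $e+\omega_t[v,v+\frac12]$, for $e=\pm1$ and $0\le v<B$, are disjoint. Take the midpoints $z$ of the gaps between them and place boundaries at $1/m+\eta_tz$. For small $\eta$, the test on $\bar p_t(u)$ identifies $(v_{t,u},e_t)$.

Let $t<n$, and let $\mu_u(s,w)$ be the message from gate $(t,u)$ to gate $(s,w)$. For $u,w\le g$, put

$$z_u(w)=\sum_{s>t}\omega_s\mu_u(s,w)-[w=u]\,(e_t+\omega_tv_{t,u}).$$

Put $z_u(m)=-\sum_{w\le g}z_u(w)$ and $z_m=0$. Each vector $z_u$ is determined by the test for state $u$, so that test can select

$$\theta(w|u)=\tfrac12[w=u]+\tfrac1{2m}+m\eta_{t+1}z_u(w).$$

This is a positive distribution for small $\eta$. By (3), for $w\le g$,

$$p_{t+1}(w)=\frac1m+\eta_{t+1}\Big(x_t(w)+e_t+\sum_uz_u(w)\Big)+O(\eta^2).$$

The expression in parentheses equals $x_{t+1}(w)$, which proves (2).

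In slice $n$, all inboxes equal some $v$. States $u\le g$ identify $(v,e_n)$ as before. So does state $m$, because $\bar p_n(m)=1/m-g\eta_n(\omega_nv+e_n)+O(\eta^2)$. Let every state select the program's answer as its distribution on $Q$. Their mixture is exactly that answer.

**Two states and two gates per slice.** Use a single register $x_t$, in which inbox $(s,u)$ has weight $(2B)^{-(2s-2+u)}$. We maintain $p_t(1)=\frac12+\eta_tx_t+O(\eta^2)$. Since $p_t(2)=1-p_t(1)$, both tests at $E_t$ can identify the leading digit $v=v_{t,1}$.

Let $x'_t$ be the register after this digit is removed and the messages of gate $(t,1)$ are added. The difference $x'_t-x_t$ depends only on $v$ and the sensor value $e$. It lies in $(-\frac12,\frac12)$ because both registers lie in $[0,\frac12)$. So $A_e=e+x'_t-x_t$ has the sign of $e$. There is therefore a positive distribution $\pi$ on $\{\pm1\}$, depending only on $t$ and $v$, with $\sum_e\pi_eA_e=0$. Select

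$$\theta(e|1)=\pi_e(1+2\eta_tA_e),\qquad\theta(e|2)=\pi_e(1-2\eta_tA_e).$$

Both are distributions for small $\eta$, and they give $\bar p_t(1)=\frac12+\eta_t(x'_t+e_t)+O(\eta^2)$. This is (3) for a register whose leading digit is $v_{t,2}$. Node $H_{t+1}$ then executes gate $(t,2)$, or produces the answer, exactly as above with $m=2$ and the new weights. ∎

## E. Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** By Theorem 3, it suffices to give a program of width $g$ and capacity $B=\lfloor N/2\rfloor$. The uniform answer has error at most $\ln2$, so we may assume that $N$ is large in terms of $k,g,\ell$. Put

$$L=\lfloor(\log B)/16\rfloor,\quad R=2^L,\quad h=\lfloor L/(2k)\rfloor,\quad n_0=13k+\ell+1.$$

For large $N$ we have $h\ge12$ and $R\ge\max\{L^2,2kL\}$. The length assumption gives $n\le R^{h/2}$, since $Lh/2\sim(\log N)^2/(1024k)$.

If $n\le n_0$, send all evidence to slice $n$ and answer exactly. Otherwise, call the last $n_0$ slices the *tail*. Divide the earlier slices into blocks $1,\dots,J$, where the first has length at most $L$ and the others have length $L$.

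Let $M_t(e)$ be the matrix whose $(s',s)$ entry is $Pr(E_t=e,H_{t+1}=s'|H_t=s)$. For evidence $\mathbf y$ on consecutive slices, let $M(\mathbf y)$ be the corresponding product. The sum $\sum_{\mathbf y}M(\mathbf y)$ is column-stochastic. In this proof $\|\cdot\|$ is the $\ell_1$ norm, and floors and the addition of $1$ act entrywise.

**Step 1: tracking the posterior.** We compute positive integer vectors $z_0,\dots,z_J$. The normalized vector $\beta_i=z_i/\|z_i\|$ will approximate the posterior of the first hidden node after block $i$. Put $h_i=h$ for $i\le J-2$ and $h_{J-1}=h_J=6$. For $i<J$, the vector $z_i$ is stored as

$$z_i(s)=\sum_{0\le a<h_i}z_{s,a}R^a,\qquad0\le z_{s,a}\le LR.$$

The digits may exceed $R$, so no carries are needed. Start from $z_0=\lfloor R^{h_0-1}b_0\rfloor+1$, where $b_0$ is the true prior. Its digits are supplied as initial inbox contents.

Pass $i$ computes $z_i$ from $z=z_{i-1}$ and the evidence $\mathbf y$ of block $i$. It uses one gate in each of the $2kh_{i-1}$ slices that follow block $i$. For $i<J$ these lie in block $i+1$, as $2kh\le L$. For $i=J$ they are the first $12k$ slices of the tail.

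The first half of these gates are *scouts* and the second half are *multipliers*. Each digit of $z$ is delivered to one scout and one multiplier. Each scout tells the next one the largest position $a$ at which a nonzero digit has been seen. The last scout sends the final value $a^*$ to all multipliers. The slices of block $i$ also send their evidence to all multipliers.

There are at most $L$ digits, so $R^{a^*}\le\|z\|\le L^2R^{a^*+1}\le R^{a^*+2}$. With $\mu=R^{h_i-3-a^*}$, we get

$$R^{h_i-3}\le\mu\|z\|\le R^{h_i-1}.\tag{4}$$

The multiplier that holds $z_{s,a}$ computes the vector

$$\big\lfloor\mu z_{s,a}R^a\,M(\mathbf y)\mathbf 1_s\big\rfloor+1,$$

where $\mathbf 1_s$ is the $s$-th unit vector. By (4), its entries are less than $R^{h_i}$. Define $z_i$ as the sum of these vectors.

If $i<J$, each multiplier writes its entries in base $R$ and sends each digit to the responsible scout and multiplier of the next pass. The inboxes add these digits, and each sum is at most $LR$. If $i=J$, the multipliers send whole numbers to $k$ *quantizers*, one in each of the next $k$ slices, so that quantizer $s$ receives $z_J(s)$ and $\|z_J\|$. Both numbers are less than $R^7$.

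Scouts and multipliers need capacity at most $(LR+1)Rh$, and quantizers need $R^{14}$. Both are at most $B$.

**Step 2: the tracking error.** By (4),

$$\frac{z_i}{\mu\|z_{i-1}\|}=M(\mathbf y)\beta_{i-1}+\zeta,\qquad\zeta\ge0,\quad\|\zeta\|\le kLR^{3-h_i}.$$

The left side equals $(\|M(\mathbf y)\beta_{i-1}\|+\|\zeta\|)\beta_i$. There are at most $R$ values of $\mathbf y$, so for any fixed earlier evidence,

$$\sum_{\mathbf y}\Big\|M(\mathbf y)\beta_{i-1}-\|M(\mathbf y)\beta_{i-1}\|\,\beta_i\Big\|\le2kLR^{4-h_i}\le R^{5-h_i}.\tag{5}$$

For evidence $\mathbf x$ on the first $i$ blocks, let $\alpha_i(\mathbf x)=M(\mathbf x)b_0$. Define weights by $w_0=1$ and $w_i(\mathbf x,\mathbf y)=w_{i-1}(\mathbf x)\|M(\mathbf y)\beta_{i-1}(\mathbf x)\|$. They sum to one for each $i$. Put

$$\Delta_i=\sum_{\mathbf x}\|\alpha_i(\mathbf x)-w_i(\mathbf x)\beta_i(\mathbf x)\|.$$

Then $\Delta_0\le2kR^{1-h_0}\le R^{5-h_0}$. Every real vector $v$ satisfies $\sum_{\mathbf y}\|M(\mathbf y)v\|\le\|v\|$, so (5) gives $\Delta_i\le\Delta_{i-1}+R^{5-h_i}$. Hence $\Delta_J\le nR^{5-h}+2/R\le3/R$.

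Let $b=\alpha_J/\|\alpha_J\|$ be the true posterior at the start of the tail, and let $\beta=\beta_J$. We have $Pr(\mathbf x)=\|\alpha_J(\mathbf x)\|$ and $\sum_{\mathbf x}|Pr(\mathbf x)-w_J(\mathbf x)|\le\Delta_J$. Therefore

$$\mathbb E\|b-\beta\|\le2\Delta_J\le6/R.\tag{6}$$

**Step 3: the last slices.** Let $K=\lfloor cB^{1/\Lambda}\rfloor$ for a small constant $c\le1$. Quantizer $s$ computes $a_s=\lfloor K\sqrt{\beta(s)}\rfloor+1$. The $g\ell$ gates in slices $n-\ell,\dots,n-1$ are *readers*. Divide the states among them, with at most $\lceil k/(g\ell)\rceil$ states each.

Write the tail evidence as $\mathbf y=(\mathbf y',\mathbf y'')$, where $\mathbf y'$ has length $13k$ and $\mathbf y''$ has length $\ell+1$. Each reader receives $\mathbf y'$ and the numbers $a_s$ for its set $S$ of states. For every possible $\mathbf y''$ and each $q=\pm1$, it sends

$$\Big\lfloor\sum_{s\in S}M(\mathbf y',\mathbf y'')_{q,s}\,a_s^2\Big\rfloor+1$$

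to field $(\mathbf y'',q)$ of every gate in slice $n$. These gates also receive $e_{n-\ell},\dots,e_{n-1}$. They answer by normalizing the two fields for the observed $\mathbf y''$.

A reader needs capacity at most $2^{13k}(K+2)^\Lambda$. Each final field is at most $(K+\sqrt k)^2+g\ell<2K^2$, so a final gate needs capacity at most $2^\ell(2K^2)^{2^{\ell+2}}$. Both are $O(K^\Lambda)$, and hence at most $B$ for small $c$.

**Step 4: the error of the answer.** Fix evidence of positive probability before the tail, and put $\tilde b(s)=a_s^2/K^2$. Stack the tail matrices $M(\mathbf y)$ into a column-stochastic matrix $M$ with rows indexed by $(\mathbf y,q)$. The true conditional distribution of $(\mathbf y,q)$ is $P=Mb$. The final fields, divided by $K^2$ and collected over all $\mathbf y'$, form the vector

$$\tilde P=M\tilde b+\zeta,\qquad\zeta\ge0,\quad\|\zeta\|\le2^{n_0+1}g\ell/K^2.$$

For nonnegative vectors, let $\mathrm{Div}(v,v')=\sum_i(v_i\ln(v_i/v'_i)-v_i+v'_i)$, which is nonnegative. The conditional error equals $\mathrm{Div}(P,\tilde P)$ minus the same divergence between the $\mathbf y$-marginals. It is therefore at most

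$$\mathrm{Div}(P,\tilde P)\le\mathrm{Div}(Mb,M\tilde b)+\|\zeta\|\le\mathrm{Div}(b,\tilde b)+\|\zeta\|,$$

where the last step is the log-sum inequality.

We have $\tilde b(s)\ge K^{-2}$ and $0<\sqrt{\tilde b(s)}-\sqrt{\beta(s)}\le1/K$. The latter implies $(\tilde b(s)-\beta(s))^2/\tilde b(s)\le4/K^2$. Using $\ln x\le x-1$,

$$\mathrm{Div}(b,\tilde b)\le\sum_s\frac{(b(s)-\tilde b(s))^2}{\tilde b(s)}\le2K^2\|b-\beta\|+\frac{8k}{K^2}.$$

By (6), the total error is at most $12K^2/R+O(K^{-2})$. Since $\Lambda\ge64$, we have $K^4\le B^{1/16}\le2R$. The error is thus $O(K^{-2})=O(N^{-2/\Lambda})$.

**Step 5: positive, time-invariant models.** Take $r=1$ for a $k$-state model. From time $r$ on, each product of $r$ consecutive matrices $M_t(e_t)$ is positive and belongs to a fixed finite set. We use the theorem of Birkhoff (1957) on Hilbert's projective metric. A positive matrix maps the nonzero nonnegative vectors into a set of finite diameter and contracts distances by a factor less than one. A nonnegative matrix with no zero row does not expand distances.

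For $r\le w\le n-r$, let $\mathbf e_w$ be the last $w$ observations. Both $Pr(Q|\mathbf e)$ and $Pr(Q|\mathbf e_w)$ are normalized images of probability vectors under the same $w$ matrices. So there are constants $C_1$ and $\rho<1$, depending on the model, with

$$\big|\ln Pr(q|\mathbf e)-\ln Pr(q|\mathbf e_w)\big|\le C_1\rho^w.$$

Choose $w=O(\log N)$ so that this is at most $1/N$. For large $N$, lengths up to $w+r$ satisfy the length assumption. If $n>w+r$, run the program for the marginal HMM on the last $w$ slices and leave the earlier gates idle. Its error on the full model is its error on this marginal HMM plus $\mathbb E\ln\big(Pr(Q|\mathbf E)/Pr(Q|\mathbf E_w)\big)$. The added term is at most $1/N$. ∎

**Proof of Corollary 1.** For fixed $g$ and large $k$, take $\ell=\lfloor\log(k/(g\log k))\rfloor-3$. Then $\ell\sim\log k$ and $2^{\ell+3}\le k/(g\log k)\le k/(g\ell)$. Hence

$$2/\Lambda=(2g-o(1))(\log k)/k.$$

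Every $n\le N$ satisfies the length assumption of Theorem 4 when $N$ is large. This gives the upper bounds in parts 1 and 3. The last statement of that theorem, with $k=2^r$, gives the upper bound in part 2.

The lower bounds in parts 1 and 3 follow from Theorem 1 with $n=N$, since $\lceil\log(k-1)\rceil/(k-m)\sim(\log k)/k$. The lower bound in part 2 follows from Theorem 2 with $\tau\ge r/4$, for which $D\sim2^r$, on taking the slack in that theorem to be $\gamma r/2^{r+1}$. ∎
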